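\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ux}{\underline{x}}

\begin{document}
\title{Superexponential Multistability of Discrete-time SIS\\ Contagion Processes on Directed Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:}
Group interactions allow the mean-field Susceptible-Infected-Susceptible (SIS) model to have several stable equilibria. We determine how far this can go on weighted and directed hypergraphs with $n$ agents, when each hyperedge joins at most $k\geq3$ distinct agents and the sampling period satisfies the usual monotonicity condition. For $n\geq4k+2$, the largest possible number of locally exponentially stable endemic equilibria lies between $(k-1)^{n-4k-2}$ and $\min\{k^n,n!\}$. When all orders are allowed, it is therefore $n^{(1-o(1))n}$, far more than the $2^n$ states of the Markov chain that the model approximates. The equilibria we construct are totally ordered, and the reproduction number can be placed on either side of one. Similar bounds hold for the largest number of jumps in the infection level reached from a small seed, as all infection rates are increased by a common factor. For two competing viruses, with all orders allowed and a sufficiently small sampling period, the largest number of stable coexisting equilibria is $n^{(2+o(1))n}$. These are worst-case results, and the examples use finely tuned rates of very different sizes.

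\section{Introduction}

A basic question about a contagion model is how many long-run outcomes it can sustain. For the mean-field SIS model on a strongly connected graph, there is at most one endemic equilibrium \cite{LY}. Group interactions change the answer. Iacopini et al.\ \cite{IPBL} found that a stable healthy state and a stable endemic equilibrium can coexist. Cisneros-Velarde and Bullo \cite{CB} proved this for networked models, and conjectured that the endemic equilibrium of the third-order model is unique above the epidemic threshold.

Liang, Cui and Liu \cite{LCL} derive a discrete-time mean-field model from the $2^n$-state Markov chain on a directed hypergraph, with hyperedges of every order up to the number $n$ of agents. Their bifurcation analysis gives conditions for one stable equilibrium, for two, and, with two viruses, for three; see \cite{GAYU} for the continuous-time bi-virus model. They prove uniqueness of the endemic equilibrium above the threshold when the higher-order rates are small. It is natural to ask how many stable equilibria and transitions a complete bifurcation analysis would have to account for, and whether the $2^n$ states of the chain impose a limit.

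Examples beyond bistability are known. Community structure produces multistability under a critical-mass infection rule \cite{APRM}. One well-mixed population with four-body interactions can have two stable endemic states, and more are anticipated at higher orders \cite{KISG}. Two populations with three-body interactions can have four stable states \cite{KBS}. In related models, polynomial degree has been used to bound the number of equilibria \cite{AB}, and arbitrarily many ordered stable equilibria have been obtained by varying the response function \cite{Av}. The SIS model offers no such freedom, since only its rates can be chosen.

For growing $n$, the best construction known to us is the elementary one of weakly coupling small multistable units. Units of bounded size give $2^{O(n)}$ stable equilibria in this way, and ordered chains among them have length $O(n)$. If a node may occur repeatedly in its own hyperedges, as in population models, single nodes can serve as units, which gives up to $\lceil k/2\rceil^n$ stable equilibria at order $k$. That device is unavailable in the agent-level derivation of \cite{LCL}, where the members of a hyperedge are distinct.

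This paper makes three contributions. (1) With distinct agents, order at most $k\geq3$ and $n\geq4k+2$, we construct an ordered chain of $(k-1)^{n-4k-2}$ stable endemic equilibria. Together with the upper bound $\min\{k^n,n!\}$, this shows that the logarithm of the maximum is asymptotic to $n\ln k$ whenever $k\to\infty$ with $k\leq n$. For fixed $k$, a gap between the bases $k-1$ and $k$ remains. (2) For $n\geq4k+4$, the equilibrium reached from a small seed can jump $(k-1)^{n-4k-4}$ times as one global infection parameter increases, and this is optimal in the same sense. (3) The count of equilibria extends to two competing viruses, with the exponent doubled.

Several ingredients are classical. The upper bounds apply Bernstein's theorem \cite{Be}, which was used in the same spirit to count Nash equilibria in \cite{MM}. Hiding terms of arbitrary sign under a dominant term of one sign is an idea of Smale \cite{Sm}. We also use Heine's expansion of a Hankel determinant, and a reduction to square-free monomials familiar from Stanley--Reisner rings \cite{St}. The new step is to combine these within the SIS equations so that all but $O(k)$ agents each multiply the number of stable equilibria by $k-1$.

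\textit{Notations:} For vectors, $a\leq b$ and $a\ll b$ mean that $a_i\leq b_i$, respectively $a_i<b_i$, for all $i$. The all-ones and zero vectors are $\one$ and $\zero$. We write $\rho(A)$ for the spectral radius of $A$ and $s(A)$ for the largest real part of an eigenvalue. The matrix $A$ is Hurwitz if $s(A)<0$, and Metzler if its off-diagonal entries are nonnegative. The Jacobian of $F$ with respect to the state is $DF$. For an index set $E$, put $x^E=\prod_{j\in E}x_j$. A polynomial is \emph{square-free} if it is a linear combination of such monomials. A \emph{form} is a homogeneous polynomial.

\section{Preliminaries and Model Setup}

We first fix the model and its assumptions, and then collect three standard tools.

\subsection{Network model}

Let $\mathcal N=\{1,\ldots,n\}$. A hyperedge consists of a tail $i$ and a nonempty set of heads $E\subseteq\mathcal N\setminus\{i\}$. Its order is $|E|+1$. It infects the tail at rate $\beta_{i,E}\geq0$ when all heads are infected. If all orders are at most $k$, the infection pressure on agent $i$ is
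\begin{equation}\label{pressure}
f_i(x)=\sum_{E\subseteq\mathcal N\setminus\{i\},\ 1\leq|E|\leq k-1}\beta_{i,E}\,x^E .
\end{equation}
We call a polynomial of this shape, with nonnegative coefficients, \emph{admissible} for agent $i$. The SIS process is
\begin{equation}\label{model}
x(t+1)=x(t)+hF_\lambda(x(t)),\qquad
F_{\lambda,i}(x)=-\delta_ix_i+\lambda(1-x_i)f_i(x),
\end{equation}
where $h>0$ is the sampling period. The factor $\lambda>0$ scales all infection rates and equals $1$ unless it is explicitly varied. This is the general higher-order model of \cite[Section 6]{LCL}, with $\beta_{i,E}$ equal to the sum of the tensor entries over the orderings of $E$. Put $\mathcal D=\mathsf{diag}(\delta_1,\ldots,\delta_n)$, and let $\mathcal B=[\beta_{i,\{j\}}]$ be the matrix of pairwise rates. The following assumptions are those used in \cite{LCL} to study endemic equilibria.

\begin{assumption}\label{A1}
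All curing rates $\delta_i$ are positive, and $\mathcal B$ is irreducible.
\end{assumption}

\begin{assumption}\label{A2}
$h(\delta_i+\lambda f_i(\one))<1$ for all $i\in\mathcal N$.
\end{assumption}

Under these assumptions, $I+hDF_\lambda$ is nonnegative on $[0,1]^n$. Hence the update map preserves order. It fixes $\zero$ and decreases $\one$, so it maps $[0,1]^n$ into itself. An \emph{endemic equilibrium} is a zero $\bar x\neq\zero$ of $F_\lambda$ in $[0,1]^n$. It satisfies $\bar x\gg\zero$ by irreducibility, and $\bar x\ll\one$ because $\delta_i>0$.

We call $\bar x$ \emph{stable} if $\rho(I+hDF_\lambda(\bar x))<1$, that is, if it is locally exponentially stable. By the Perron--Frobenius theorem, this spectral radius equals $1+hs(DF_\lambda(\bar x))$. Thus $\bar x$ is stable exactly when $DF_\lambda(\bar x)$ is Hurwitz, for every $h$ allowed by Assumption \ref{A2}. The reproduction number is $R_0=\lambda\rho(\mathcal D^{-1}\mathcal B)$, and $R_0-1$ has the sign of $s(DF_\lambda(\zero))$.

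\subsection{Auxiliary lemmas}

\begin{lemma}[\cite{BP}]\label{metzler}
Let $A$ be Metzler and $p\gg\zero$. If $Ap\ll\zero$, then $s(A)<0$. If $Ap\gg\zero$, then $s(A)>0$.
\end{lemma}

\begin{lemma}[\cite{Be}]\label{bkk}
Let $\Pi\subset\mathbb R^m$ be a convex polytope with integer vertices, and let $a_1,\ldots,a_m$ be positive integers. Consider $m$ polynomials in $m$ variables, where the exponent vectors of the $i$-th lie in $a_i\Pi$. They have at most $a_1\cdots a_m\,m!\,\mathrm{vol}(\Pi)$ isolated common zeros in $(\mathbb C\setminus\{0\})^m$.
\end{lemma}

\begin{lemma}\label{order}
Consider the system \eqref{model} under Assumptions \ref{A1} and \ref{A2}, and let $p\in[0,1]^n$.
\begin{itemize}
\item[i)] If $F_\lambda(p)\gg\zero$, every equilibrium $\bar x\geq p$ satisfies $\bar x\gg p$. If a continuous path in $[0,1]^n$ runs from $\zero$ to $p$, with $F_\lambda\gg\zero$ at every point after the start, then every endemic equilibrium satisfies $\bar x\gg p$.
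\item[ii)] If $R_0>1$, there is a least endemic equilibrium $\ux(\lambda)$. It attracts every nonzero initial state $x(0)\leq\ux(\lambda)$. If $p\gg\zero$ and $F_\lambda(p)\leq\zero$, then $\ux(\lambda)\leq p$.
\item[iii)] The function $\ux$ is nondecreasing and left-continuous on $\{\lambda:R_0>1\}$.
\end{itemize}
\end{lemma}

\begin{proof}
i) If $\bar x\geq p$ and $\bar x_i=p_i$, then $0=F_{\lambda,i}(\bar x)\geq F_{\lambda,i}(p)>0$, which is impossible. Now let $\bar x$ be endemic. The set of parameters at which the path is $\leq\bar x$ is nonempty and closed. It is also open, because the path is $\ll\bar x$ there. So it is the whole parameter interval.

ii) Let $\omega\gg\zero$ be a Perron vector of $DF_\lambda(\zero)$. Then $F_\lambda(\epsilon\omega)\gg\zero$ for all small $\epsilon>0$, and by i) these points lie below every endemic equilibrium. The orbit of each such point increases to an endemic equilibrium lying below all the others. This is $\ux(\lambda)$. A nonzero orbit becomes strictly positive within $n-1$ steps. If it starts below $\ux(\lambda)$, it is then squeezed between the orbit of some $\epsilon\omega$ and $\ux(\lambda)$. If $F_\lambda(p)\leq\zero$ and $\epsilon\omega\leq p$, the orbit of $\epsilon\omega$ stays below $p$.

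iii) For $\lambda<\lambda'$ we have $F_\lambda(\ux(\lambda'))\leq\zero$, so $\ux(\lambda)\leq\ux(\lambda')$. The left limit at $\lambda'$ is an endemic equilibrium below $\ux(\lambda')$, and hence equals it.
\end{proof}

\section{Analytical Results}

Consider all systems \eqref{model} with $n$ agents and orders at most $k$ that satisfy Assumptions \ref{A1} and \ref{A2}. Let $S_k(n)$ be the largest number of stable endemic equilibria. Let $J_k(n)$ be the largest number of discontinuities of $\lambda\mapsto\ux(\lambda)$ on $\{\lambda:R_0>1\}$; this function does not depend on $h$. By Lemma \ref{order}, each discontinuity is an upward jump of the average infection level reached from a small seed. Proposition \ref{upper} bounds both quantities from above. Proposition \ref{curve} provides the construction behind the lower bounds in Theorems \ref{T1} and \ref{T2}.

\begin{proposition}\label{upper}
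$S_k(n)\leq\min\{k^n,n!\}$ and $J_k(n)\leq n(n+1)\min\{k^n,n!\}$.
\end{proposition}
\noindent{\it Proof.} See Appendix A.1.

\medskip
For the lower bounds, we keep all agents but one at low infection levels, where the factor $1-x_i$ is close to $1$. This leads to an auxiliary system on $N$ agents. Given polynomials $g_i$, linear forms $c_i$ and $\theta\in\mathbb R$, put $g_i^\theta=g_i+\theta c_i$ and
\begin{equation}\label{aux}
G_i^\theta(\xi)=-\xi_i+g_i^\theta(\xi)\quad(i<N),\qquad
G_N^\theta(\xi)=-\xi_N+(1-\xi_N)g_N^\theta(\xi).
\end{equation}

\begin{proposition}\label{curve}
Let $k\geq3$, $N\geq4k+2$ and $M=(k-1)^{N-4k-2}$. There exist admissible polynomials $g_i$, admissible linear forms $c_i$, a smooth curve $\gamma:[0,1)\to\mathbb R^N$, a polynomial $\psi$, a number $\nu>0$, and points
\[
0<v_0<u_1<v_1<\cdots<u_M<v_M<1
\]
with the following properties, for all $u\in[0,1)$.
\begin{itemize}
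\item[(a)] Each $g_i^\theta$ is admissible when $|\theta|$ is small, and $c_i(\gamma(u))=u$.
\item[(b)] $\gamma(0)=\zero$, $\gamma'(u)\gg\zero$ and $\gamma_N(u)<1$.
\item[(c)] For every $\theta$, with $b(u)=(1,\ldots,1,1-\gamma_N(u))^\top$,
\begin{equation}\label{key}
G^\theta(\gamma(u))=u\,(\psi(u)+\theta)\,b(u).
\end{equation}
\item[(d)] $\psi(0)=0$ and $\psi(u)\geq-\nu u$. Moreover, $\psi(u_j)=-\nu u_j$ and $\psi(v_j)>0$ for all $j$.
\end{itemize}
\end{proposition}
\noindent{\it Proof.} See Appendix A.2.

\medskip
The following scaling turns an auxiliary system into an SIS process. Let $\hat g_1,\ldots,\hat g_n$ be admissible polynomials on $n\geq N$ agents, and let $\eta>0$. Let $\Lambda$ be diagonal, with $\Lambda_N=1$ and $\Lambda_i=\eta$ for $i\neq N$. Write $x=\Lambda\xi$ and set
\begin{equation}\label{scale}
\delta_i=1,\qquad f_i(x)=\Lambda_i\Big(\hat g_i(\xi)+\eta^2\sum_{j\neq i}\xi_j\Big).
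\end{equation}
Each $f_i$ is admissible. All pairwise rates are positive, so Assumption \ref{A1} holds. The field $H(\xi)=\Lambda^{-1}F_\lambda(\Lambda\xi)$ is
\begin{equation}\label{H}
H_i(\xi)=-\xi_i+\lambda(1-\Lambda_i\xi_i)\Big(\hat g_i(\xi)+\eta^2\sum_{j\neq i}\xi_j\Big).
\end{equation}
This change of variables preserves order, the signs of the components of the field, and the eigenvalues of its Jacobian.

\begin{theorem}[Multistability]\label{T1}
Let $k\geq3$, $n\geq4k+2$ and $M=(k-1)^{n-4k-2}$. There is a system \eqref{model} with orders at most $k$ and $\mathcal D=I$, satisfying Assumption \ref{A1}, that has endemic equilibria
\[
\bar x^1\ll\bar x^2\ll\cdots\ll\bar x^M
\]
which are stable for every $h$ satisfying Assumption \ref{A2}. The system can be chosen with $R_0<1$, and it can be chosen with $R_0>1$. In particular,
\[
(k-1)^{n-4k-2}\leq S_k(n)\leq\min\{k^n,n!\}.
\]
\end{theorem}

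\begin{proof}
Apply Proposition \ref{curve} with $N=n$. Choose $\theta\neq0$, of either sign, so small that the $g_i^\theta$ are admissible and
\[
\psi(v_{j-1})+\theta>0>\psi(u_j)+\theta\qquad(1\leq j\leq M).
\]
We also require that $-\theta$ is not one of the finitely many critical values of $\psi$. Let $\bar u_j$ be the first zero of $\psi+\theta$ in $(v_{j-1},u_j)$. Then $\psi'(\bar u_j)<0$. By \eqref{key}, $G^\theta$ vanishes at $\gamma(\bar u_j)$. Differentiating \eqref{key} gives
\begin{equation}\label{der}
DG^\theta(\gamma(\bar u_j))\,\gamma'(\bar u_j)=\bar u_j\psi'(\bar u_j)\,b(\bar u_j)\ll\zero,
\qquad DG^\theta(\zero)\,\gamma'(0)=\theta\one .
\end{equation}
The matrices here are Metzler, since the $g_i^\theta$ are admissible, $\gamma\geq\zero$ and $\gamma_N<1$. By Lemma \ref{metzler}, $DG^\theta(\gamma(\bar u_j))$ is Hurwitz. By (b), the points $\gamma(\bar u_j)$ are positive and strictly ordered.

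Now use \eqref{scale} with $\hat g_i=g_i^\theta$ and $\lambda=1$. The field \eqref{H} is polynomial in $(\xi,\eta)$ and equals $G^\theta$ at $\eta=0$. By the implicit function theorem, the $M$ zeros persist for small $\eta>0$. They remain positive and strictly ordered, with $\xi_N<1$ and Hurwitz Jacobians. For small $\eta$, their images under $\Lambda$ lie in $(0,1)^n$ and are the required equilibria.

Finally, by \eqref{der}, every component of $DH(\zero)\gamma'(0)$ has the sign of $\theta$ for small $\eta$. By Lemma \ref{metzler}, so does $R_0-1$.
\end{proof}

\begin{remark}
The equilibria persist under small changes of the rates, and they are also stable for the continuous-time model $\dot x=F_1(x)$. Without the smallness hypothesis of \cite[Proposition 3]{LCL}, the uniqueness proved there, and conjectured for all third-order rates in \cite[Conjectures 7.1]{CB}, fails by a factor of $2^{n-14}$. For fourth-order hyperedges, $S_4(n)\geq3^{n-18}>2^n$ once $n\geq49$. The stable mean-field equilibria then cannot be matched with disjoint metastable sets of the $n$-agent Markov chain, because the chain has too few states.
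\end{remark}

The next theorem shows that a comparable number of outcomes can be reached from small initial infections alone.

\begin{theorem}[Discontinuous transitions]\label{T2}
For $k\geq3$ and $n\geq4k+4$,
\[
(k-1)^{n-4k-4}\leq J_k(n)\leq n(n+1)\min\{k^n,n!\}.
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{curve} with $N=n-2$, so that $M=(k-1)^{n-4k-4}$. The two extra agents infect each other, and their infection level takes over the role of $\theta$. Precisely, use \eqref{scale} with the admissible polynomials
\[
\hat g_i=g_i+\xi_{N+1}c_i\quad(i\leq N),\qquad \hat g_{N+1}=\xi_{N+2},\qquad \hat g_{N+2}=\xi_{N+1}.
\]
Write $\lambda=1+\eta\theta$ with $0<\theta\leq\nu$. The last two agents give $\rho(\mathcal B)\geq1$, so $R_0>1$. Put $\underline\xi(\theta)=\Lambda^{-1}\ux(1+\eta\theta)$.

Consider the points $\pi(u,\zeta)=(\gamma(u),\zeta,\zeta)$ with $0\leq u\leq v_M$ and $0\leq\zeta\leq\nu$. Their images under $\Lambda$ lie in $[0,1)^n$ for small $\eta$. For $i\leq N$, we have $\hat g_i(\pi)=g_i^\zeta(\gamma(u))=O(u)$ and $\lambda(1-\Lambda_i\gamma_i(u))=b_i(u)+O(\eta)$. So \eqref{key} and \eqref{H} give
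\begin{equation}\label{est}
H_i(\pi(u,\zeta))=
\begin{cases}
u\,\big[(\psi(u)+\zeta)\,b_i(u)+O(\eta)\big]+e_i,& i\leq N,\\[2pt]
\eta\zeta\,\big[\theta-\zeta+O(\eta)\big]+e_i,& i>N.
\end{cases}
\end{equation}
Here $e_i=O(\eta^2)$ is the contribution of the last sum in \eqref{H}. It is positive unless $u=\zeta=0$. All error bounds are uniform in $u$, $\zeta$ and $\theta$.

Set $u_{M+1}=1$. For $0\leq j\leq M$, fix numbers
\[
\nu v_j<\zeta_j^-<\theta_j<\zeta_j^+<\nu u_{j+1}.
\]
For small $\eta$, property (d) and \eqref{est} yield three facts.
\begin{itemize}
\item[1)] Let $\theta=\theta_j$. Consider the path that first raises $\zeta$ from $0$ to $\zeta_j^-$ at $u=0$, and then raises $u$ to $v_j$. On the second leg, $\psi(u)+\zeta\geq\zeta_j^--\nu v_j>0$. Hence $H\gg\zero$ at every point after the start. By Lemma \ref{order}i), $\underline\xi(\theta_j)\gg\pi(v_j,\zeta_j^-)$.
\item[2)] Let $\theta=\theta_j$ with $j<M$. Since $\psi(u_{j+1})+\zeta_j^+<0$ and $\theta_j<\zeta_j^+$, we have $H\ll\zero$ at $\pi(u_{j+1},\zeta_j^+)$. By Lemma \ref{order}ii), $\underline\xi(\theta_j)\leq\pi(u_{j+1},\zeta_j^+)$.
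\item[3)] Since $\psi(v_j)>0$, we have $H\gg\zero$ at $\pi(v_j,0)$ for every $\theta\in(0,\nu]$. By Lemma \ref{order}i), $\underline\xi(\theta)$ never lies on the boundary of $K_j=\{\xi:\xi\geq\pi(v_j,0)\}$.
\end{itemize}
Let $1\leq j\leq M$. By 1), $\underline\xi(\theta_j)\in K_j$. By 2) and $\gamma(u_j)\ll\gamma(v_j)$, we have $\underline\xi(\theta_{j-1})\notin K_j$. By 3), the restriction of $\underline\xi$ to $[\theta_{j-1},\theta_j]$ cannot be continuous. As it is left-continuous, it has a discontinuity in $[\theta_{j-1},\theta_j)$. These $M$ intervals are disjoint, which proves the lower bound. The upper bound is Proposition \ref{upper}.
\end{proof}

\begin{corollary}\label{asym}
If $k\to\infty$ with $k\leq n$, then $\ln S_k(n)$ and $\ln J_k(n)$ are both $(1+o(1))\,n\ln k$. When all orders are allowed,
\[
n\ln n-n\ln\ln n-O(n)\leq\ln S_n(n)\leq\ln n!\,.
\]
\end{corollary}

\begin{proof}
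Both quantities are nondecreasing in $k$. Apply Theorems \ref{T1} and \ref{T2} with $k'=\min\{k,\lfloor n/\ln n\rfloor\}$. Their lower bounds have logarithm $n\ln(k'-1)-O(n)$, and $\ln(k'-1)\sim\ln k$. Proposition \ref{upper} gives the upper bounds.
\end{proof}

\begin{remark}
If repeated indices are permitted in \eqref{pressure}, B\'ezout's theorem still bounds the number of stable equilibria by $k^n$. Requiring distinct agents therefore costs nothing to leading logarithmic order as $k\to\infty$. For fixed $k\geq4$, Theorem \ref{T1} exceeds the count $\lceil k/2\rceil^n$ from weakly coupled self-interacting nodes by an exponential factor. For $k=3$ it does not, and the gain over that construction lies in the exponential length of the chain and the exponential number of jumps.
\end{remark}

\section{Extension to competitive bi-virus contagion processes}

Following \cite[Section 5]{LCL}, let two mutually exclusive viruses $\ell=1,2$ evolve by
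\begin{equation}\label{bi}
x_{\ell i}(t+1)=x_{\ell i}(t)+h\Big(-\delta_{\ell i}x_{\ell i}(t)+\big(1-x_{1i}(t)-x_{2i}(t)\big)f_{\ell i}(x_{[\ell]}(t))\Big).
\end{equation}
Here $x_{[\ell]}=(x_{\ell1},\ldots,x_{\ell n})$, and each $f_{\ell i}$ is admissible for agent $i$. An equilibrium is \emph{coexisting} if $x_{[1]},x_{[2]}\gg\zero$ and $x_{[1]}+x_{[2]}\ll\one$. As before, it is stable if the Jacobian of the update map has spectral radius less than one.

\begin{theorem}\label{T3}
Let $k\geq3$ and $n\geq4k+3$. A system \eqref{bi} with orders at most $k$ has at most $\min\{k^{2n},(2n)!\}$ stable coexisting equilibria. There is such a system, satisfying Assumption \ref{A1} for each virus, with at least $(k-1)^{2(n-4k-3)}$ of them for all sufficiently small $h$. When all orders are allowed, the maximum is $n^{(2+o(1))n}$.
\end{theorem}

\begin{proof}
The equilibrium equations are square-free of degree at most $k$ in $2n$ variables. The upper bound follows as in the first paragraph of Appendix A.1.

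For the lower bound, let $N=n-1$ and take $G^\theta$ from the proof of Theorem \ref{T1}. It has $M=(k-1)^{n-4k-3}$ positive zeros with Hurwitz Jacobians. For virus 1, use \eqref{scale} with $\hat g_i=g_i^\theta$ for $i\leq N$ and $\hat g_n=\xi_1$. For virus 2, do the same with agents $N$ and $n$ interchanged.

In the scaled variables at $\eta=0$, the factor $1-x_{1i}-x_{2i}$ equals $1$ for $i<N$. It equals $1-\xi_{1N}$ for $i=N$ and $1-\xi_{2n}$ for $i=n$. The field therefore consists of two uncoupled copies of $G^\theta$ and the two components
\[
-\xi_{1n}+(1-\xi_{2n})\xi_{11},\qquad -\xi_{2N}+(1-\xi_{1N})\xi_{21}.
\]
The variables $\xi_{1n}$ and $\xi_{2N}$ occur in neither copy. Hence there are $M^2$ positive zeros with block triangular Jacobians, whose diagonal blocks are two Hurwitz matrices and $-I$. For small $\eta>0$, they persist as coexisting equilibria with Hurwitz Jacobians. They are then stable for all small $h$. The last statement follows as in Corollary \ref{asym}.
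\end{proof}

\section{Conclusions}

On directed hypergraphs with all orders allowed, the mean-field SIS process on $n$ agents can have $n^{(1-o(1))n}$ stable endemic equilibria, and a comparable number of discontinuous transitions. Both exponents are optimal. A complete bifurcation analysis of this model must therefore either restrict the rates or accommodate that many cases.

The construction chooses many small parameters in succession. It gives no lower bound on the sizes of the jumps or of the domains of attraction, and it says nothing about typical or undirected hypergraphs. For fixed order $k$, the exponential growth rate lies between $k-1$ and $k$, and its exact value remains open.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{upper}}

Let $\Pi=\{a\in[0,1]^n:\sum_ia_i\leq k\}$. This polytope has integer vertices and contains the exponent vectors of every $F_{\lambda,i}$. It lies in the unit cube and in a simplex of volume $k^n/n!$. So $V=n!\,\mathrm{vol}(\Pi)\leq\min\{k^n,n!\}$. A stable endemic equilibrium has nonzero coordinates and a nonsingular Jacobian, so it is an isolated complex zero. Lemma \ref{bkk} gives $S_k(n)\leq V$.

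The graph of $\ux$ is defined by a first-order formula over the reals. Hence $\ux$ is semialgebraic, and it is smooth outside a finite set \cite{BCR}. On an interval of smoothness, differentiating $F_\lambda(\ux(\lambda))=\zero$ gives
\[
DF_\lambda(\ux)\,\ux'=-\lambda^{-1}\mathcal D\ux\ll\zero .
\]
Here $\ux'\geq\zero$ and the matrix is Metzler, so no component of $\ux'$ can vanish. By Lemma \ref{metzler}, the matrix is Hurwitz. Thus $\Delta(\lambda)=\det(-DF_\lambda(\ux(\lambda)))$ is positive on these intervals.

Let $\lambda^*$ be a discontinuity. We claim that $\Delta(\lambda^*)=0$. Otherwise, the implicit function theorem gives a continuous branch $x(\lambda)$ of endemic equilibria through $\ux(\lambda^*)$. For $\lambda$ slightly above $\lambda^*$, we then have $\ux(\lambda^*)\leq\ux(\lambda)\leq x(\lambda)$. This makes $\ux$ right-continuous at $\lambda^*$, and hence continuous, a contradiction.

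By left-continuity, $\Delta$ is positive and tends to zero on a short interval ending at each discontinuity. Take these finitely many intervals disjoint. By Sard's theorem, some small $\sigma>0$ is attained by $\Delta$ in each of them at a point where $\Delta'\neq0$. Each such point gives a positive solution $(x,\lambda)$ of
\[
F_\lambda(x)=\zero,\qquad \det(-DF_\lambda(x))=\sigma .
\]
This solution is nonsingular. Indeed, the kernel of the derivative of the first $n$ equations is spanned by $(\ux',1)$, and the derivative of the last equation in that direction is $\Delta'$.

In the variables $(x,\lambda)$, the first $n$ equations have exponents in $\Pi'=\Pi\times[0,1]$. So do the entries of $DF_\lambda$, and hence the last equation has exponents in $n\Pi'$. Lemma \ref{bkk} bounds the number of these solutions by $n\,(n+1)!\,\mathrm{vol}(\Pi')=n(n+1)V$. \hfill$\square$

\subsection{Proof of Proposition \ref{curve}}

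Put $d=k-1\geq2$. An admissible polynomial can neither repeat a variable nor subtract. The next lemma overcomes both restrictions on a subspace of codimension $2d-2$.

\begin{lemma}\label{layer}
Let $m\geq2d-1$, let $c(X)=\frac1m\sum_{a=1}^mX_a$, and put
\[
W=\Big\{w\in\mathbb R^m:\ \sum_{a=1}^ma^lw_a=0\ \text{ for }0\leq l\leq2d-2\Big\},\qquad U=\mathbb R\one\oplus W .
\]
Then $\dim W=m-2d+1$, and the following hold for $1\leq r\leq d$.
\begin{itemize}
\item[i)] There is a square-free form $C_r$ of degree $r$, with all $\binom mr$ coefficients positive, such that $C_r=c^r$ on $U$.
\item[ii)] Every form of degree $r$ agrees on $U$ with a square-free form of degree $r$.
\end{itemize}
\end{lemma}

\begin{proof}
The conditions defining $W$ form a Vandermonde matrix of full row rank, which gives the dimension. For $X\in U$ and every polynomial $\varphi$ of degree at most $2d-2$,
\begin{equation}\label{moment}
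\sum_a\varphi(a)X_a=c(X)\sum_a\varphi(a).
\end{equation}

i) By the Cauchy--Binet formula,
\[
\det\Big[\sum_aa^{l+l'}X_a\Big]_{l,l'=0}^{r-1}=\sum_{|E|=r}X^E\prod_{a,a'\in E,\ a<a'}(a'-a)^2 .
\]
Divide this form by its value at $\one$ to obtain $C_r$. By \eqref{moment}, $C_r=c^r$ on $U$.

ii) Let $|E|\leq d-1$, and suppose that $X\in U$ vanishes outside $E$. Taking $\varphi(a)=\prod_{e\in E}(a-e)^2$ in \eqref{moment} gives $c(X)=0$. For $a'\in E$, taking $\varphi(a)=\prod_{e\in E\setminus\{a'\}}(a-e)$ then gives $X_{a'}=0$. So $X=\zero$. Consequently, on $U$, every coordinate is a linear combination of the coordinates outside $E$.

A monomial of degree $r$ that is not square-free involves a set $E$ of at most $d-1$ distinct variables. Replace one copy of a repeated variable by such a linear combination. Each resulting monomial has degree $r$ and $|E|+1$ distinct variables. Repeating this step proves the claim.
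\end{proof}

\noindent\textbf{Step 1: the agents.}
Let $q=N-4k-1\geq1$ and $Q=q+2$, so that $M=d^{q-1}$. We use two layers of agents, with state vectors $X^0$ and $X^1$. Layer indices are read modulo $2$. Layer $\ell$ has $2d-1$ agents, plus one for each $j\in\{1,\ldots,Q\}$ with $j\equiv\ell$. This uses $4d-2+Q=N-5$ agents. The remaining five have states $z_1,\ldots,z_5$, where $z_5=\xi_N$. We say that an agent in a layer \emph{reads} the other layer, and that the last five agents read layer $0$. Let $c_i$ be the mean of the layer that agent $i$ reads.

Let $W_\ell$ and $U_\ell$ be the spaces of Lemma \ref{layer} for layer $\ell$, and choose a basis $\{w_j:j\equiv\ell\}$ of $W_\ell$. Let $Y_j$ be a linear form on layer $j$ that equals $1$ at $w_j$ and vanishes at $\one$ and at the other basis vectors of that layer.

\medskip
\noindent\textbf{Step 2: a system with a curve of equilibria.}
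For $u\in[0,1)$, put $p(u)=\sum_{r=1}^{d-1}2^{-r}u^r<1$ and
\[
Z_1=Z_2=\frac{u}{1-u},\qquad Z_5=1-(1-u)(1-p(u)),\qquad Z_3=Z_4=\frac{Z_5}{1-Z_5}.
\]
These functions vanish at $0$ and have positive derivatives, and $Z_5<1$. Put $\mu_r=2^{-r-1}$ for $r<d$ and $\mu_d=2^{-d}$. Direct substitution gives
\begin{equation}\label{ids}
Z_1=u(1+Z_1),\quad Z_3=Z_1+p(u)(1+Z_3),\quad Z_5=(1-Z_5)Z_3,\quad
u=\tfrac12Z_5+\sum_{r=1}^d\mu_ru^r .
\end{equation}
Let $\hat p=\sum_{r=1}^{d-1}2^{-r}C_r(X^0)$. Define base polynomials by
\begin{gather*}
\tilde g_{z_1}=c(X^0)(1+z_2),\qquad \tilde g_{z_2}=c(X^0)(1+z_1),\\
\tilde g_{z_3}=z_1+\hat p\,(1+z_4),\qquad \tilde g_{z_4}=\tilde g_{z_5}=z_1+\hat p\,(1+z_3),\\
\tilde g_i=\tfrac12z_5+\sum_{r=1}^d\mu_rC_r(X^{1-\ell})\qquad\text{for $i$ in layer $\ell$}.
\end{gather*}
All of them are admissible. Each contains, with a positive coefficient, every linear monomial of the layer that its agent reads. For agents in the layers, the same is true of every square-free monomial of degree $1,\ldots,d$. Let $\beta_*>0$ be the least of all these coefficients.

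Consider any point with
\begin{equation}\label{slice}
X^0\in u\one+W_0,\qquad X^1\in u\one+W_1,\qquad z=Z(u).
\end{equation}
By Lemma \ref{layer}i) and \eqref{ids}, at such a point
\begin{equation}\label{base}
\tilde g_i=u\ \text{ in both layers},\qquad \tilde g_{z_a}=z_a\ \ (a\leq4),\qquad (1-z_5)\tilde g_{z_5}=z_5 .
\end{equation}
Thus the components in $W_0$ and $W_1$ do not affect the base polynomials. We use them to store oscillating functions of $u$.

\medskip
\noindent\textbf{Step 3: multiplying the number of oscillations.}
We choose square-free polynomials $P_1,\ldots,P_Q$ of degree at most $d$ without constant terms, where $P_j$ is in the variables of layer $j-1$. By Lemma \ref{layer}ii), we may prescribe their restrictions to the corresponding spaces $U_\ell$ as
\begin{gather*}
P_1=c\,(c-\tfrac12),\qquad P_{j+1}=\prod_{l=1}^d(Y_j-l\alpha_jc)\quad(1\leq j<q),\\
P_{q+1}=Y_q^2-\kappa c^2,\qquad P_{q+2}=Y_{q+1}.
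\end{gather*}
Correspondingly, define polynomials in $u$, all vanishing at $0$, by
\begin{gather*}
y_1=\epsilon_1u(u-\tfrac12),\qquad y_{j+1}=\epsilon_{j+1}\prod_{l=1}^d(y_j-l\alpha_ju)\quad(1\leq j<q),\\
y_{q+1}=\epsilon_{q+1}(y_q^2-\kappa u^2),\qquad y_{q+2}=\epsilon_{q+2}\,y_{q+1}.
\end{gather*}
The positive constants are fixed in the order $\epsilon_1,\alpha_1,\epsilon_2,\ldots,\alpha_{q-1},\epsilon_q,\kappa,\epsilon_{q+1},\epsilon_{q+2}$, as follows.

\emph{Choice of $\epsilon_j$.} At this stage $P_j$ and $y_j/\epsilon_j$ are already fixed. Take $\epsilon_j$ so small that every coefficient of every component of $\epsilon_jP_jw_j$ has absolute value at most $\beta_*/(2Q)$, and that $\|y_j'(u)w_j\|_\infty\leq1/(2Q)$ on $[0,1]$.

\emph{Choice of $\alpha_j$.} Suppose that $y_j$ has at least $d^{j-1}$ simple zeros in $(0,1)$, as holds for $j=1$. For small $\alpha_j$, so does each of the $d$ factors $y_j-l\alpha_ju$. No two factors vanish at the same $u>0$. Hence $y_{j+1}$ has at least $d^j$ simple zeros in $(0,1)$.

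\emph{Choice of $\kappa$.} By induction, $y_q$ has simple zeros $u_1<\cdots<u_M$ in $(0,1)$. Choose points $v_0,\ldots,v_M\in(0,1)$ that interlace them as in the statement and satisfy $y_q(v_j)\neq0$. Take $\kappa<\min_jy_q(v_j)^2/v_j^2$.

Define the curve $\gamma(u)=(X^0(u),X^1(u),Z(u))$ by
\[
X^\ell(u)=u\one+\sum_{j\equiv\ell}y_j(u)\,w_j .
\]
Every component of $X^\ell(u)$ has derivative at least $1/2$, so (b) holds. Along the curve, \eqref{slice} holds, both layers have mean $u$, and $Y_j=y_j(u)$. Therefore
\begin{equation}\label{signal}
\epsilon_jP_j(X^{j-1}(u))=y_j(u)\qquad(1\leq j\leq Q).
\end{equation}

\medskip
\noindent\textbf{Step 4: closing the loop.}
The linear forms $Y_{q+1}/\epsilon_{q+1}$ and $Y_{q+2}/(\epsilon_{q+1}\epsilon_{q+2})$ belong to different layers, and both equal $y_q(u)^2-\kappa u^2$ along $\gamma$. Let $L_i$ be the one on the layer that agent $i$ reads. For a last constant $\epsilon>0$, set
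\[
g_i=\tilde g_i+\sum_{j\equiv\ell}\epsilon_j(w_j)_i\,P_j+\epsilon L_i\quad\text{for $i$ in layer $\ell$},
\qquad g_i=\tilde g_i+\epsilon L_i\quad\text{for the other five agents}.
\]
All added terms are square-free, have degree between $1$ and $d$, and involve only the layer that agent $i$ reads. The sum over $j$ changes each coefficient by at most $\beta_*/2$. Hence, for small $\epsilon$ and $|\theta|$, every $g_i+\theta c_i$ is admissible. Together with $c_i(\gamma(u))=u$, this proves (a).

Put $\psi(u)=\epsilon\,(y_q(u)^2/u-\kappa u)$ and $\nu=\epsilon\kappa$. Since $y_q(0)=0$, the function $\psi$ is a polynomial with $\psi(0)=0$. The rest of (d) follows from $y_q^2\geq0$, from $y_q(u_j)=0$, and from the choice of $\kappa$.

Finally, $\epsilon L_i+\theta c_i$ equals $u(\psi(u)+\theta)$ along $\gamma$. For $i$ in layer $\ell$, equations \eqref{base} and \eqref{signal} give
\[
g_i^\theta(\gamma(u))=u+\sum_{j\equiv\ell}y_j(u)(w_j)_i+u(\psi(u)+\theta)=\gamma_i(u)+u(\psi(u)+\theta).
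\]
By \eqref{base}, the agents $z_1,\ldots,z_4$ also satisfy $g_i^\theta(\gamma(u))=\gamma_i(u)+u(\psi(u)+\theta)$, while
\[
(1-\gamma_N(u))\,g_N^\theta(\gamma(u))=\gamma_N(u)+(1-\gamma_N(u))\,u(\psi(u)+\theta).
\]
Substituting these identities into \eqref{aux} gives (c). \hfill$\square$

\end{document}
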